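\documentclass[11pt]{article}
\title{A Short Proof of Consistency under Substationarity in Spatial Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb}
\def\qed{\hfill$\diamondsuit$}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof that the kernel intensity estimator of Zhang and Mateu is mean square consistent for a substationary spatial point process. The original argument relies on a functional central limit theorem. The new one cuts the window into a fixed number of slabs and applies a covariance inequality. It needs no limit theorem and no rate of mixing. If the window is stretched by $z$ along an $r$-dimensional subspace of $\mathbb{R}^d$ and the bandwidth $h$ tends to zero, then consistency holds exactly when $z^rh^{d-r}\to\infty$. This proves the original statement when $2r\ge d$ and shows that it is false when $2r<d$. A separate section proves the functional central limit theorem when $2r\le d$ and gives a counterexample when $2r>d$.
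\end{abstract}

\section{Introduction}
\label{sec:intro}

This article aims to simplify the theory of intensity estimation for {\it substationary} spatial point processes (SPPs). The concept is due to Zhang and Mateu \cite{zhang2017}, who were led to it by wildfire patterns that change with latitude but hardly with longitude. It asks for invariance under the shifts in an $r$-dimensional linear subspace ${\cal L}\subseteq\mathbb{R}^d$. The intensity can then be estimated by pooling points along ${\cal L}$ and smoothing with a bandwidth $h$ across it. The theory in \cite{zhang2017} leads up to its Theorem 5, which we take as its main theorem. It states that, under a mixing rate and a bounded fourth-order intensity, the mean square error (MSE) tends to zero if the window is stretched by $z\to\infty$ along ${\cal L}$, $h\to0$, and $hz\to\infty$. Dependence between points is handled there by an appeal to a functional central limit theorem \cite[Theorem 4]{zhang2017}, whose proof is outlined by means of large and small blocks, the Lyapounov condition, and bracketing entropy.

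Kernel estimation of intensities goes back to \cite{diggle1985}. The closest earlier consistency result is that of Guan \cite{guan2008}, who smooths over covariate values and imposes conditions on the pair correlation function. The estimator of \cite{zhang2017} has this form, the covariate being the projection on ${\cal L}^\perp$. Related results assume a Poisson process \cite{borrajo2017} or integrable factorial cumulants \cite{lin2024}. For mixing time series, a standard method bounds covariances at short lags by joint densities and those at long lags by a mixing inequality \cite[Chapter 2]{bosq1998}. We borrow this method.

Our purpose is to show that consistency can be proved without any limit theorem. We apply the method just described to $m$ slabs whose width is proportional to $z$. Equal or adjacent slabs contribute $O(1/m)$ to the dependence term of the variance. All other pairs move apart as $z\to\infty$, and since their number is fixed, no mixing rate is needed. The entire proof consists of Theorems \ref{thm:lower} and \ref{thm:main} below, and the only result on mixing that it quotes is Davydov's inequality for two random variables.

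The proof also finds the exact bandwidth condition, $z^rh^{d-r}\to\infty$. It follows that Theorem 5 of \cite{zhang2017} holds, under weaker assumptions, when $2r\ge d$. This covers the planar case studied there. When $2r<d$, the printed statement is false and the exact condition must replace $hz\to\infty$. Because the functional central limit theorem is of interest in itself, we also prove it in the dimensions where it is true.

Section \ref{sec:spp} recalls two moment formulas. Section \ref{sec:sub} gives the assumptions and bounds the intensity functions. Section \ref{sec:est} proves the main theorem. Section \ref{sec:clt}, on which nothing earlier depends, treats the functional central limit theorem. Section \ref{sec:disc} contains some discussion.

\section{Spatial Point Processes}
\label{sec:spp}

Let ${\cal N}$ be an SPP on $\mathbb{R}^d$. Write $N(A)$ for its number of points in $A$, $N(f)=\int f\,dN$, and $|A|$ for Lebesgue measure. The $k$th-order intensity function $\lambda_k$ is the density of the $k$th factorial moment measure. Thus, the expected number of ordered $k$-tuples of distinct points in a Borel set $B\subseteq(\mathbb{R}^d)^k$ is $\int_B\lambda_k$. Put $\lambda=\lambda_1$. The letter $C$ denotes finite constants that may change from line to line.

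Suppose that $\lambda_1,\dots,\lambda_4$ are bounded. For nonnegative $f,g\in L^1\cap L^2$, separating equal from distinct points gives
\begin{equation}
\label{eq:cov}
\Cov[N(f),N(g)]=\int fg\lambda+Q(f,g),\qquad |Q(f,g)|\le C\int f\int g,
\end{equation}
where $Q$ is the bilinear form
$$Q(f,g)=\iint f({\bf s})g({\bf s}')\{\lambda_2({\bf s},{\bf s}')-\lambda({\bf s})\lambda({\bf s}')\}\,d{\bf s}\,d{\bf s}'.$$
In the same way,
\begin{equation}
\label{eq:fourth}
\E[N(f)^4]\le C\sum_{\pi}\prod_{b\in\pi}\int f^{\#b},
\end{equation}
where $\pi$ runs over the partitions of $\{1,2,3,4\}$ and $\#b$ is the size of the block $b$.

\section{Substationarity}
\label{sec:sub}

This section states the two structural assumptions of \cite{zhang2017} and shows that, under them, a bound on $\lambda_4$ alone justifies (\ref{eq:cov}) and (\ref{eq:fourth}). Let ${\cal L}$ have dimension $r\ge1$ and put $q=d-r$. In orthonormal coordinates, write ${\bf s}=({\bf x},{\bf y})\in{\cal L}\times{\cal L}^\perp=\mathbb{R}^r\times\mathbb{R}^q$. If $q=0$, then $\mathbb{R}^q$ is a single point of measure one.

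\begin{defn}
${\cal N}$ is $k$th-order substationary in ${\cal L}$ if, for all Borel sets $A_1,\dots,A_k$, the joint distribution of $N(A_1+{\bf x}),\dots,N(A_k+{\bf x})$ is the same for every ${\bf x}\in{\cal L}$.
\end{defn}

\begin{defn}
Let $\alpha(u,v)$ be the supremum of $|P(U_1\cap U_2)-P(U_1)P(U_2)|$ over events $U_i$ determined by the points in $A_i$, where $A_1,A_2$ are Borel sets at distance at least $u$ with diameters at most $v$. ${\cal N}$ is strongly mixing if $\alpha(zu,zv)\to0$ as $z\to\infty$ for all $u,v>0$.
\end{defn}

Note that $\alpha$ is nonincreasing in $u$ and nondecreasing in $v$. If real random variables $X_1,X_2$ are determined by the points in such sets $A_1,A_2$, then Davydov's inequality (\cite{davydov1968}; see \cite[Theorem A.5 and Corollary A.2]{hall1980}) states that
\begin{equation}
\label{eq:davydov}
|\Cov(X_1,X_2)|\le 8\,\alpha(u,v)^{1-2/b}\|X_1\|_b\|X_2\|_b,\qquad 2<b\le\infty.
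\end{equation}

\begin{thm}
\label{thm:lower}
Let ${\cal N}$ be strongly mixing and first-order substationary in ${\cal L}$, with $\lambda_4$ bounded. Then $\lambda_3$, $\lambda_2$, and $\lambda_1$ exist and are bounded.
\end{thm}

\noindent
{\bf Proof:} Unless ${\cal N}$ is almost surely empty, some ball $D$ has $\theta=P[N(D)>0]>0$. Suppose that $\lambda_{k+1}\le c$. Let $X$ count the ordered $k$-tuples of distinct points in a bounded Borel set $B\subseteq(\mathbb{R}^d)^k$. Fix $n$ and let ${\bf x}\to\infty$ in ${\cal L}$. By substationarity and (\ref{eq:davydov}) with $b=\infty$,
$$\theta\,\E[\min(X,n)]=\lim\E[\min(X,n)1_{\{N(D+{\bf x})>0\}}]\le\limsup\E[XN(D+{\bf x})]\le c|B||D|.$$
Letting $n\to\infty$ shows that $\lambda_k$ exists and is at most $c|D|/\theta$. Apply this for $k=3,2,1$. \qed

\bigskip
Since the mean measure is invariant under ${\cal L}$, we may write $\lambda({\bf s})=\lambda({\bf y})$.

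\section{Estimation}
\label{sec:est}

Let $A$ be a bounded Borel set with an interior point $({\bf x}_0,{\bf y}_0)$. The process is observed in ${\cal S}=\{(z{\bf x},{\bf y}):({\bf x},{\bf y})\in A\}$, where $z\ge1$. Let $K$ be a probability density on $\mathbb{R}^q$ with $\int K^2<\infty$, as the variance calculation in \cite{zhang2017} also requires. Put $K_h({\bf y})=h^{-q}K({\bf y}/h)$. The estimator of $\lambda({\bf y}_0)$ proposed in \cite{zhang2017} is
$$\hat\lambda=N(w),\qquad w({\bf x},{\bf y})=\frac{K_h({\bf y}-{\bf y}_0)1_{\cal S}({\bf x},{\bf y})}{\int_{\cal S}K_h({\bf y}'-{\bf y}_0)\,d{\bf x}'d{\bf y}'}.$$
The factor $h^{-q}$ appears there as $h^{-r}$, but it cancels from $w$.

\begin{thm}
\label{thm:main}
Let ${\cal N}$ be strongly mixing and first-order substationary in ${\cal L}$, with $\lambda_4$ bounded. Let $\lambda$ be positive and continuous at ${\bf y}_0$, and let $h\to0$ as $z\to\infty$. Then ${\rm MSE}(\hat\lambda)=\E[\{\hat\lambda-\lambda({\bf y}_0)\}^2]\to0$ if and only if $z^rh^{q}\to\infty$.
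\end{thm}

\noindent
{\bf Proof:} By Theorem \ref{thm:lower}, $\lambda_1,\dots,\lambda_4$ are bounded. The section volume $\nu({\bf y})=|\{{\bf x}:({\bf x},{\bf y})\in A\}|$ is bounded, and it is bounded away from zero near ${\bf y}_0$. Hence the denominator of $w$ is $z^rc_h$, where $c_h=\int K({\bf v})\nu({\bf y}_0+h{\bf v})d{\bf v}$ lies between two positive constants for small $h$. By dominated convergence,
$$\E(\hat\lambda)-\lambda({\bf y}_0)=c_h^{-1}\int K({\bf v})\nu({\bf y}_0+h{\bf v})\{\lambda({\bf y}_0+h{\bf v})-\lambda({\bf y}_0)\}d{\bf v}\to0.$$
By (\ref{eq:cov}), therefore,
$${\rm MSE}(\hat\lambda)=\int w^2\lambda+Q(w,w)+o(1),\qquad
\int w^2\lambda=\frac{\int K^2({\bf v})(\nu\lambda)({\bf y}_0+h{\bf v})d{\bf v}}{c_h^2\,z^rh^q}.$$
Thus $\int w^2\lambda$ has the exact order $1/(z^rh^q)$, and so does $\int w^2$. Also $|Q(w,w)|\le C$, because $\int w=1$. Either side of the asserted equivalence therefore gives $\int w^2\le C$ for large $z$. It suffices to show that this bound implies $Q(w,w)\to0$.

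Fix an integer $m$, and take $R\ge1$ with $A\subseteq(-R,R)^d$. Cut ${\cal S}$ into slabs ${\cal S}_1,\dots,{\cal S}_m$ by dividing the range $(-Rz,Rz]$ of the first coordinate into $m$ equal consecutive intervals. Put $w_i=\min(w,m)1_{{\cal S}_i}$. With constants independent of $m$ and $z$,
$$\int w_i\le\frac{(2Rz)^r}{mz^rc_h}\le\frac Cm,\qquad \int\Big(w-\sum_iw_i\Big)\le\frac1m\int w^2\le\frac Cm.$$
By (\ref{eq:cov}), replacing $w$ by $\sum_iw_i$ changes $Q(w,w)$ by at most $C/m$, and each of the fewer than $3m$ terms $Q(w_i,w_j)$ with $|i-j|\le1$ is at most $C/m^2$ in absolute value.

If $|i-j|\ge2$, then $Q(w_i,w_j)=\Cov[N(w_i),N(w_j)]$. The two slabs are at distance at least $z/m$ and have diameters at most $2Rdz$. Since $w_i\le m$ and $\int w_i\le1$, (\ref{eq:fourth}) gives $\|N(w_i)\|_4\le Cm$. Applying (\ref{eq:davydov}) with $b=4$ to these pairs, we obtain
$$|Q(w,w)|\le\frac Cm+Cm^4\,\alpha(z/m,2Rdz)^{1/2}.$$
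Let $z\to\infty$ and then $m\to\infty$. \qed

\bigskip
The assumptions of \cite[Theorem 5]{zhang2017} include those of Theorem \ref{thm:main}. They also include the mixing rate (\ref{eq:rate}) below, $|\partial A|=0$, and almost everywhere continuity of $\nu$, none of which was used. The next corollary thus settles that theorem in every dimension.

\begin{cor}
\label{cor:main}
Assume the conditions of Theorem \ref{thm:main}. If $2r\ge d$, then $hz\to\infty$ implies ${\rm MSE}(\hat\lambda)\to0$. If $2r<d$, this implication fails for every such process.
\end{cor}

\noindent
{\bf Proof:} If $q\le r$, then $z^rh^q\ge(hz)^r$ for $h\le1$. If $q>r$, then $h=z^{-r/q}$ satisfies $h\to0$ and $hz\to\infty$, while $z^rh^q=1$. \qed

\bigskip
{\it Example 1:} The failure can be checked directly. Let $d=3$, $r=1$, $A=[-1,1]^3$, and ${\bf y}_0={\bf 0}$. Let ${\cal N}$ be Poisson with unit intensity and let $K$ be uniform on $[-1/2,1/2]^2$. For $h\le1$, the variable $2zh^2\hat\lambda$ is Poisson with mean $2zh^2$. The choice $h=z^{-2/3}$ meets every assumption of \cite[Theorem 5]{zhang2017}, but ${\rm MSE}(\hat\lambda)=z^{1/3}/2\to\infty$.

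\section{Asymptotic Normality}
\label{sec:clt}

The proof of consistency is complete. We now turn to the functional central limit theorem that it avoided. Following \cite[Theorem 4]{zhang2017}, assume in this section that ${\cal N}$ is substationary in ${\cal L}$ (second order is enough), that $\lambda_4$ is bounded, and that
\begin{equation}
\label{eq:rate}
\int_0^\infty z^{d-1/2}\alpha(zu,zv)\,dz<\infty\qquad\mbox{for all }u,v>0.
\end{equation}
Since $\alpha(zu,zv)\le\alpha(tu,2tv)$ for $z/2\le t\le z$, this gives $\alpha(zu,zv)=O(z^{-\kappa})$ with $\kappa=d+1/2$. In particular, Theorem \ref{thm:lower} applies.

Fix a Borel set $V\subseteq{\cal L}^\perp$. We take $V$ to be bounded, which we regard as implicit in \cite{zhang2017}, since otherwise the counts may be infinite. Put $\xi(B)=N(B\times V)$ for $B\subseteq\mathbb{R}^r$, and $T(f)=\int f\,d\xi-\E\int f\,d\xi$. Call $I_i=i+(0,1]^r$, $i\in\mathbb{Z}^r$, a {\it cell}, and put $X_i=\xi(I_i)$. By (\ref{eq:fourth}), $\E(X_i^4)\le C$.

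A single moment bound gives both normality and tightness. Its proof combines two known devices, splitting indices at their largest gap and interpolating between moments; see \cite[Section 1.4]{doukhan1994}.

\begin{thm}
\label{thm:moment}
If $2r\le d$, there are $p\in(2,3]$ and $C$ such that $\|T(f)\|_p\le C\sqrt n$ for every Borel function $f$ with $|f|\le1$ that vanishes outside $n$ cells.
\end{thm}

\noindent
{\bf Proof:} Note that $\kappa>2r$. All indices below run over the $n$ cells, and $|\cdot|$ is the maximum norm. First, let $Z_i$ be centered, bounded by one, and determined by the points in $I_i\times V$. By (\ref{eq:davydov}), $\sum_{i,j}|\E(Z_iZ_j)|\le Cn$. Four indices with diameter $D$ split into two groups separated by at least $D/3$ in some coordinate. By (\ref{eq:davydov}), the expected product of the four variables factors over the two groups with error at most $C(1+D)^{-\kappa}$. The factored term vanishes unless both groups are pairs. Once two indices attaining the diameter are chosen, there are at most $(2D+1)^{2r}$ choices for the others. Hence
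\begin{equation}
\label{eq:bounded}
\E\Big[\Big(\sum_iZ_i\Big)^4\Big]\le3\Big(\sum_{i,j}|\E(Z_iZ_j)|\Big)^2+C\sum_{i,j}(1+|i-j|)^{2r-\kappa}\le Cn^2.
\end{equation}

Now write $T(f)=\sum_{l\ge0}T_l$, where
$$T_l=\sum_i\{Y_{il}-\E(Y_{il})\},\qquad Y_{il}=1_{\{2^l\le X_i<2^{l+1}\}}\int_{I_i}f\,d\xi.$$
By (\ref{eq:bounded}), $\|T_l\|_4\le C2^l\sqrt n$. Choose $b\in(2,4)$ with $\kappa(1-2/b)>r$, and put $\delta=4/b-1$. From $\E(X_i^4)\le C$ we get $\|Y_{il}\|_b\le C2^{-\delta l}$, so (\ref{eq:davydov}) gives $\|T_l\|_2\le C2^{-\delta l}\sqrt n$. If $1/p=(1-\theta)/2+\theta/4$, H\"older's inequality yields
$$\|T_l\|_p\le C2^{\{\theta-(1-\theta)\delta\}l}\sqrt n.$$
For small $\theta>0$, we have $2<p\le3$ and these bounds are summable in $l$. \qed

\bigskip
Put $M_z(f)=z^{-r/2}T(f(\cdot/z))$ and $M_z(B)=M_z(1_B)$. For ${\bf t}\in[0,\infty)^r$, put $M_z({\bf t})=M_z(({\bf 0},{\bf t}])$. This is the process denoted by $M_{z,{\cal L}}({\cal A}_V)$ in \cite{zhang2017}. Let $W$ be the Brownian sheet, the continuous centered Gaussian field with covariance $\prod_a\min(t_a,t_a')$. It has independent increments. For earlier limit theorems under mixing, see \cite{gorodetskii1982,ivanoff1982}. The proof below uses classical blocking \cite{ibragimov1962}, with a fixed number of blocks, and the dyadic decomposition of Rademacher and Menshov.

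\begin{thm}
\label{thm:fclt}
If $2r\le d$, then $M_z$ converges weakly to $\sigma W$ in the uniform norm on every cube $[0,R]^r$, where $\sigma^2=\sum_{i\in\mathbb{Z}^r}\Cov(X_0,X_i)\ge0$.
\end{thm}

\noindent
{\bf Proof:} By rescaling $z$, we may take $R=1$. The series for $\sigma^2$ converges absolutely by (\ref{eq:davydov}) with $b=4$. For a box $B$, the set $zB$ agrees with a box made of whole cells outside $O(z^{r-1})$ cells. Theorem \ref{thm:moment} and second-order substationarity then give $\Var[M_z(B)]\to\sigma^2|B|$.

We first prove convergence on dyadic grids. Let $f$ be constant on each cube of a dyadic partition of $(0,1]^r$ and zero elsewhere. Refine the partition into $m^r$ equal cubes, with $m$ a large power of two. Shrink each cube about its center by the factor $1-1/m$, and let $f_m$ be the restriction of $f$ to the shrunken cubes. Write $M_z(f_m)=\sum_jU_j$, with one term for each cube. By Theorem \ref{thm:moment}, with $C$ depending on $f$ but not on $m$,
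$$\limsup_{z\to\infty}\|M_z(f-f_m)\|_p\le Cm^{-1/2},\qquad\limsup_{z\to\infty}\E|U_j|^p\le Cm^{-rp/2}.$$
The shrunken cubes are at least $m^{-2}$ apart. Applying (\ref{eq:davydov}) repeatedly to real and imaginary parts gives
$$\Big|\E e^{{\rm i}\sum_jU_j}-\prod_j\E e^{{\rm i}U_j}\Big|\le Cm^r\alpha(z/m^2,Cz)\to0.$$
Taylor's formula gives $|\E e^{{\rm i}U_j}-e^{-\Var(U_j)/2}|\le C\E|U_j|^p$. Thus
$$\limsup_{z\to\infty}\Big|\E e^{{\rm i}M_z(f)}-e^{-\sigma^2\int f_m^2/2}\Big|\le Cm^{-1/2}+Cm^{r(1-p/2)}.$$
Letting $m\to\infty$ proves that $M_z$ converges in distribution to $\sigma W$ on every finite dyadic grid.

We next control $M_z$ between grid points. Put $H=r\lfloor\log_2z\rfloor$. For ${\bf j}\in\{0,\dots,H\}^r$, let ${\cal D}_{\bf j}$ be the partition of $(0,1]^r$ into boxes with sides $2^{-j_1},\dots,2^{-j_r}$, and let $\Delta_{\bf j}=\max_{B\in{\cal D}_{\bf j}}|M_z(B)|$. Put $l=\lceil|{\bf j}|/r\rceil$. Cut $(0,1]^r$ into $2^l$ equal slabs $G$ in a coordinate $a$ with $j_a=|{\bf j}|$. Every box of ${\cal D}_{\bf j}$ lies in one slab. Since $2^l\le z$, each $zG$ meets at most $Cz^r2^{-l}$ cells. Let $\epsilon_B$ be independent symmetric signs, independent of ${\cal N}$. Jensen's inequality in the signs, followed by Theorem \ref{thm:moment} for fixed signs, gives
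$$\E\max_{B\subseteq G}|M_z(B)|^p\le\E\Big|M_z\Big(\sum_{B\subseteq G}\epsilon_B1_B\Big)\Big|^p\le C2^{-lp/2},$$
where $B$ runs over ${\cal D}_{\bf j}$. Summing over $G$, we obtain $\E(\Delta_{\bf j})\le C2^{-\gamma|{\bf j}|}$ with $\gamma=(1/2-1/p)/r>0$.

Let ${\bf t}^{(k)}$ be ${\bf t}$ with its coordinates rounded down to multiples of $2^{-k}$, and let $k<H$. By binary expansion, $({\bf 0},{\bf t}^{(H)}]\setminus({\bf 0},{\bf t}^{(k)}]$ is a disjoint union of boxes, at most one from each ${\cal D}_{\bf j}$ with $k<|{\bf j}|\le H$. The remainder $({\bf 0},{\bf t}]\setminus({\bf 0},{\bf t}^{(H)}]$ is covered by $r$ slabs, one from each ${\cal D}_{H{\bf e}_a}$, where ${\bf e}_a$ is the $a$th unit vector. As $\xi$ is a positive measure with bounded intensity,
$$|M_z({\bf t})-M_z({\bf t}^{(H)})|\le\sum_{a=1}^r\Delta_{H{\bf e}_a}+Cz^{r/2}2^{-H}.$$
The expectation of the right side tends to zero. Therefore,
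$$\limsup_{z\to\infty}\E\sup_{\bf t}|M_z({\bf t})-M_z({\bf t}^{(k)})|\le C\sum_{n>k}n^{r-1}2^{-\gamma n},$$
which tends to zero as $k\to\infty$. By continuity, $\sup_{\bf t}|W({\bf t})-W({\bf t}^{(k)})|\to0$ almost surely. Together with convergence on each grid, these facts give $\E F(M_z)\to\E F(\sigma W)$ for every bounded Lipschitz functional $F$, with outer expectations where needed. \qed

\bigskip
{\it Example 2:} The restriction $2r\le d$, which is absent from \cite[Theorem 4]{zhang2017}, cannot be dropped. Let $2r>d$, $V=[0,1]^q$, $\eta=2r-1/4$, and $\beta=r/2-1/10$. Independently for each $\ell=2,4,8,\dots$, take a Poisson process of parents on $\mathbb{R}^r$ with intensity $\ell^{-r-\eta}$. A parent at ${\bf x}$ independently produces a Poisson process with intensity $\ell^\beta$ in the box $({\bf x}+[0,\ell]^r)\times V$. Let ${\cal N}$ consist of all offspring. Its distribution is invariant under ${\cal L}$.

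Given the parents, ${\cal N}$ is Poisson. Its random intensity at a point of ${\cal L}\times V$ is $\sum_\ell\ell^\beta P_\ell$, where $P_\ell$ is Poisson with mean $\ell^{-\eta}$. The $L^4$ norm of this sum is at most $C\sum_\ell\ell^{\beta-\eta/4}=C\sum_\ell\ell^{-3/80}<\infty$. By H\"older's inequality, $\lambda_4$ is bounded.

Consider two sets at distance at least $zu$ with diameters at most $zv$. Boxes of diameter less than $zu$ cannot meet both, so their contributions to the two sets are independent. For large $z$, all other boxes have $\ell\ge cz$ for some $c>0$. The probability that one of them meets either set is at most $C\sum_{\ell\ge cz}\ell^{-\eta}$. Hence $\alpha(zu,zv)=O(z^{-\eta})$, and (\ref{eq:rate}) holds because $\eta\ge d+3/4$.

Finally, let $\ell\to\infty$ with $z^r=\ell^{r+\eta}$. The number of boxes of side $\ell$ that meet $(0,z]^r\times V$ is Poisson with mean tending to one, and so is the number contained in it. Their contribution to $\xi((0,z]^r)$ is thus zero with probability $e^{-1}+o(1)$. It exceeds $\ell^{r+\beta}/2=\ell^{1/40}z^{r/2}/2$ with probability $1-e^{-1}+o(1)$. For fixed $C$, it therefore falls in an interval of length $Cz^{r/2}$ with probability at most $1-e^{-1}+o(1)$, uniformly in the interval. Adding the independent contribution of the other boxes preserves this bound. Hence $M_z(1,\dots,1)$ is not tight and has no weak limit.

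\section{Discussion}
\label{sec:disc}

Consistency of the kernel estimator is a law of large numbers, and it needs much less than asymptotic normality. The process of Example 2 shows the difference. Theorem \ref{thm:main} applies to it at every interior point of $V$, although the functional central limit theorem fails. As printed, Theorem 4 of \cite{zhang2017} holds exactly when $2r\le d$, and Theorem 5 exactly when $2r\ge d$. Both hold for $d=2$ and $r=1$, the setting of the simulations and the wildfire analysis in that article.

Like the original theorem, Theorem \ref{thm:main} treats ${\cal L}$ as known. An extension to an estimated subspace would call for bounds that are uniform over nearby subspaces, and we leave this question open.

\begin{thebibliography}{99}
\bibitem{borrajo2017}
Borrajo, M.I., Gonz\'alez-Manteiga, W., and Mart\'{\i}nez-Miranda, M.D. (2017). Bootstrapping kernel intensity estimation for nonhomogeneous point processes depending on spatial covariates. arXiv:1703.03213.
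\bibitem{bosq1998}
Bosq, D. (1998). {\it Nonparametric Statistics for Stochastic Processes, 2nd Edition}. Springer, New York.
\bibitem{davydov1968}
Davydov, Yu.A. (1968). Convergence of distributions generated by stationary stochastic processes. {\it Theory of Probability and Its Applications}, {\bf 13}, 691-696.
\bibitem{diggle1985}
Diggle, P.J. (1985). A kernel method for smoothing point process data. {\it Applied Statistics}, {\bf 34}, 138-147.
\bibitem{doukhan1994}
Doukhan, P. (1994). {\it Mixing: Properties and Examples}. Springer, New York.
\bibitem{gorodetskii1982}
Gorodetskii, V.V. (1982). The invariance principle for stationary random fields satisfying the strong mixing condition. {\it Teoriya Veroyatnostei i ee Primeneniya}, {\bf 27}, 358-364.
\bibitem{guan2008}
Guan, Y. (2008). On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. {\it Journal of the American Statistical Association}, {\bf 103}, 1238-1247.
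\bibitem{hall1980}
Hall, P. and Heyde, C.C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press, New York.
\bibitem{ibragimov1962}
Ibragimov, I.A. (1962). Some limit theorems for stationary processes. {\it Theory of Probability and Its Applications}, {\bf 7}, 349-382.
\bibitem{ivanoff1982}
Ivanoff, G. (1982). Central limit theorems for point processes. {\it Stochastic Processes and Their Applications}, {\bf 12}, 171-186.
\bibitem{lin2024}
Lin, X., Park, B., Zahasky, C., and Kang, H. (2024). Semiparametric spatial point processes. arXiv:2410.04359.
\bibitem{zhang2017}
Zhang, T. and Mateu, J. (2017). Substationarity in spatial point processes. arXiv:1710.02864. A journal version appeared as Substationarity for spatial point processes, {\it Journal of Multivariate Analysis}, {\bf 171} (2019), 22-36. All theorem numbers and corrections in the present article refer to the arXiv version; the journal version was not consulted.
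\end{thebibliography}
\end{document}
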